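# Convergence and Stalling of Signed Sampling by Extreme Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The direction of a bandlimited graph signal can be estimated online from signs observed on vertices and edges. The greedy signed sampling algorithm (GSS) of Liu, Feng, Ji and Hu aims to halve the feasible region at each step, but it computes no volumes. It takes the sample whose hyperplane is closest to the sum of the extreme vectors of the region. We ask whether this rule makes the region shrink. We prove that the volume decays exponentially, down to a floor set by the graph, if the number of facets through each extreme vector is bounded. Without this condition, the worst-case decay is exponential for bandwidth $B\le3$ and polynomial for $B=4$. For $B\ge6$, GSS can keep a constant fraction of the volume for any prescribed number of samples. For $B=8$, this happens on an open set of edge weights. Reweighting the extreme vectors restores exponential decay for every graph and passband. The proof also shows that cutting simple polytopes through the average of their vertices shrinks the volume exponentially in every fixed dimension.

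**Index Terms**—Graph signal processing, sign information, online sampling, cutting-plane methods, vertex centroid.

## I. Introduction

Data on networks are often observed coarsely. A customer may report only whether a product is good, or which of two similar products is better. If the scores form a graph signal, these answers are the sign of the signal at a vertex and the sign of its difference along an edge.

Liu, Feng, Ji and Hu [1] studied how to choose such samples online when the signal is bandlimited. The signals consistent with the answers form a polyhedral cone, and each new sample cuts it with a hyperplane. Their ideal policy divides the volume as evenly as possible, and they prove a guarantee for that policy. Since volumes are hard to compute, their GSS algorithm instead balances the distances of the extreme vectors (EVs) from the hyperplane.

This substitution can be very inaccurate. If many EVs gather near one corner of the cone, a perfectly balanced cut may remove only that corner. On the other hand, a cluster of EVs must first be built by earlier cuts. This leads to our question: *over a whole run, does balancing the EVs force the volume to decrease, and how fast?*

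We make three contributions.

1. We prove exponential decay when the EVs have bounded degeneracy (Theorems 1 and 2).
2. We give a weighted rule that needs no such condition. It reaches the worst-case volume of full sampling up to a polylogarithmic factor (Theorem 3).
3. We show that GSS decays only polynomially in the worst case at bandwidth four, and can stall from bandwidth six on (Theorems 4–6).

Section II reviews earlier work. Sections III and IV give the model and the problem, and Section V the algorithms. Section VI states the guarantees, Section VII gives the bad examples, and Section VIII concludes. Table I lists the main symbols.

**Table I: Notations**

| Notation | Description |
|---|---|
| $B$, $d$ | bandwidth, and $d=B-1$ |
| $u_a$ | unit linear form of sample $a$ |
| $C_t$, $V_t$ | feasible cone at time $t$ and its volume |
| $\mathcal Z_t$, $s_t$ | unit EVs of $C_t$ and their sum |
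| $m_t(z)$ | multiplicity of the EV $z$ |
| $V_*$ | largest volume left by full sampling |
| $\kappa$ | pointedness of the initial cone |

## II. Related Works

### A. Signed Sampling of Graph Signals

A variant of the EV rule appeared in [2], and the form studied here is from [1]. Using adaptive submodularity [3], it is shown in [1] that the exact volume rule attains at least $1-1/e$ of the optimal expected volume reduction. That theorem does not cover the EV rule, which both papers support by experiments. We know of no earlier convergence theorem for it.

### B. Cutting-Plane Methods

By Grünbaum's inequality [4], a cut through the center of gravity removes at least $1/e$ of the volume. This is the basis of the method of Levin [5] and Newman [6]. Other convergent methods use the largest inscribed ellipsoid [7], the volumetric center [8], or an average of random points [9]. The EV rule corresponds instead to the *vertex centroid*, the average of the vertices, for which no inequality of Grünbaum's type holds.

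Elbassioni and Tiwary [10] studied the complexity of computing the vertex centroid. They use the facts that it lies near the base of a pyramid and that products multiply vertex counts. Our examples exploit both effects, with the added requirement that the rule itself must build the polytope. We also borrow the sensitivity weights of [11] and the observation, found in [12], that weighted graphs can have prescribed Laplacian eigenspaces.

## III. Graph Signals and Extreme Vectors

### A. System Model

We use the model of [1]. A signal of bandwidth $B\ge2$ on a graph with $N$ vertices is $x=U_Bh$, where $U_B\in\mathbb R^{N\times B}$ has orthonormal columns. The passband is *low-pass* if these columns span the eigenvectors of the $B$ smallest eigenvalues of the Laplacian $L=D-W$.

A sample $a$ returns the sign of $\psi_a^\top x$. This quantity is $x_p$ for a vertex $p$ and $x_p-x_q$ for an edge $(p,q)$. We discard samples with $\psi_a^\top U_B=0$ and put
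$$u_a(h)=\frac{\psi_a^\top U_Bh}{\|\psi_a^\top U_B\|}.$$
We ignore the null set of signals at which some $u_a$ vanishes.

### B. Feasible Region

Time is counted after an initialization by $B$ samples with independent forms, which gives a simplicial cone $C_0$. Then
$$C_{t+1}=C_t\cap\{u_t\ge0\},\tag{1}$$
where $u_t=\pm u_a$ for the chosen sample $a$, according to the answer. Let $\mathcal Z_t$ be the set of unit EVs of $C_t$ and $s_t$ their sum. Let $V_t$ be the fraction of the unit ball that lies in $C_t$.

Fix a unit vector $\mathbf n$ and $\kappa>0$ such that $\langle\mathbf n,h\rangle\ge\kappa\|h\|$ on $C_0$. The section
$$P_t=C_t\cap\{\langle\mathbf n,h\rangle=1\}$$
is a $d$-dimensional polytope. Its vertices are the EVs scaled by factors in $[1,1/\kappa]$. The part of $C_t$ in the unit ball has volume $B^{-1}\int_{P_t}\|p\|^{-B}dp$. Hence, for every linear form $u$,
$$V_t\asymp\operatorname{vol}(P_t),\qquad \max_{P_t}|u|\le\kappa^{-1}\max_{z\in\mathcal Z_t}|u(z)|.\tag{2}$$
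The symbols $\asymp$ and $\lesssim$ hide constants depending only on $B$, $\kappa$ and any other parameters named in the theorem at hand.

## IV. The Problem of Convergence

The hyperplanes of all the samples divide $C_0$ into *cells*. These are the possible results of full sampling. Let $V_*$ be the largest volume of a cell, measured as $V_t$ is. Sampling stops when no remaining hyperplane divides $C_t$, and we then keep $C_t$ constant.

There are at most $2^t$ answer sequences of length $t$, and no sample divides a cell. So for every deterministic policy starting from $C_0$, some signal has
$$V_t\ge\max\{2^{-t}V_0,\ V_*\}.\tag{3}$$
We seek upper bounds of the same shape, valid for all signals, with constants independent of the size of the graph.

## V. Online Sampling Algorithms

### A. The GSS Algorithm

GSS [1] first takes $B-1$ independent rows $\psi_a^\top U_B$ in decreasing order of norm. Its $B$-th sample maximizes the smallest inner product between two resulting EVs, taken over both answers. Afterwards it chooses an unsampled $a$ that minimizes the *score*
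$$\Big|\sum_{z\in\mathcal Z_t}u_a(z)\Big|=|u_a(s_t)|.\tag{4}$$
The *exact rule* of [1] minimizes instead the difference between the volumes of the two parts of $C_t$.

### B. The Weighted GSS Algorithm

**Definition 1 (Multiplicity).** A *basis* at $z\in\mathcal Z_t$ is a set of $d$ facet hyperplanes of $C_t$ that contain $z$ and have independent normals. The *multiplicity* $m_t(z)$ is the number of bases at $z$.

Thus $m_t(z)\ge1$, with equality when exactly $d$ facets contain $z$. Also $\sum_zm_t(z)\le(t+B)^d$.

**Algorithm 1: Weighted GSS (WGSS).** Initialize as in GSS. Then repeat until the budget is used or sampling stops:

1. Compute the EVs and their multiplicities.
2. Observe an unsampled $a$ that minimizes
$$\beta_t(a)=\frac{\big|\sum_zm_t(z)u_a(z)\big|}{\sum_zm_t(z)|u_a(z)|}.$$
3. Update the cone by (1).

For fixed $B$, finding the multiplicities takes time polynomial in $t$ and independent of $N$. Scoring a candidate has the same order of cost as in GSS.

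## VI. Analysis

### A. Analysis of Balanced Cuts

Write $u^-=\max(-u,0)$.

**Definition 2 (Balance).** The cut (1) is *$\eta$-balanced* if
$$\sum_zm_t(z)u_t^-(z)\ge\eta\sum_zm_t(z)|u_t(z)|.$$

**Theorem 1.** *For each $B$, $\kappa$ and $\eta>0$ there are $A,\gamma>0$ such that any $T$ successive $\eta$-balanced cuts of $C_0$ give*
$$V_T\le Ae^{-\gamma T}V_0.$$

The proof is in Appendix A. Its idea is that balanced cuts steadily shrink the old faces, while newly created vertices could offset this progress. A basis has only $d$ facets, so their ages occupy at most $d$ time scales. On a scale that most bases miss, the shrinking is exponential and the effect of new vertices is only polynomial.

Appendix A also proves the following affine statement. Start with a $d$-simplex and repeatedly cut through the vertex centroid, in any direction and keeping either side. If all the polytopes are simple, then $\operatorname{vol}(P_T)\le Ae^{-\gamma T}\operatorname{vol}(P_0)$, with constants depending only on $d$.

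### B. Analysis of the GSS and WGSS Algorithms

**Theorem 2.** *If all multiplicities in a run of GSS are at most $\mu$, then*
$$V_t\le A\big(e^{-\gamma t}V_0+V_*^{1/B}\big)\qquad\text{for all }t,$$
*where $A,\gamma>0$ depend only on $B,\kappa,\mu$.*

Thus $V_t$ is at most a constant times a fixed positive power of the bound (3).

For $B\le3$ the hypothesis always holds with $\mu=1$. It also holds with $\mu=2^{B^2}$ for every graph and almost every $U_B$. To see this, join a new vertex to all the others, so that the samples become the edges of a simple graph. For almost every $U_B$, any $B$ independent vectors $\psi_a$ give independent forms. The samples vanishing at an EV then have rank at most $B-1$, so there are at most $\binom B2$ of them.

Low-pass bands are not generic in this sense, because the constant signal lies on every edge hyperplane. The next theorem includes them.

**Theorem 3.** *For every graph and passband, every run of WGSS satisfies*
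$$V_t\le A\big(e^{-\gamma t}V_0+V_*\log^{d^2}(2/V_*)\big)\qquad\text{for all }t,$$
*where $A,\gamma>0$ depend only on $B,\kappa$.*

Theorems 2 and 3 are proved in Appendix B.

### C. The GSS Algorithm at Bandwidth Four

**Theorem 4.** *Let $B=4$. For every graph and passband, every run of GSS satisfies*
$$V_t\le A\big((t+1)^{-\gamma}V_0+V_*^{\gamma}\big)\qquad\text{for all }t,$$
*where $A,\gamma>0$ depend only on $\kappa$.*

The proof is in Appendix C.

## VII. Worst-Case Examples

The following examples include the initialization of GSS and have no ties in (4).

**Theorem 5.** *For every $B\ge4$ and $T\ge1$ there is a complete graph, with weights in $[1/2,3/2]$ and low-pass bandwidth $B$, on which a run of GSS starts from an orthant and has*
$$V_T\ge\begin{cases}V_0/(2T+2)^2,&B=4,5,\\ V_0/300,&B\ge6.\end{cases}$$
*On the same graph and from the same orthant, the exact rule has $V_t\le2^{1-t}V_0$ for every signal and all $t\le T$.*

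In particular $V_*\le2^{1-T}V_0$, so the decay in Theorem 4 cannot be made faster than polynomial. All signals in $C_T$ produce the same first $T$ steps. For $B\ge6$, the failure therefore affects a fraction of the signals that does not depend on $T$.

These examples use exact coincidences among hyperplanes. At bandwidth eight, the coincidence at the constant signal is enough.

**Theorem 6.** *There is $c>0$ such that, for every $T$, some complete graph has a nonempty open set of edge weights on which GSS, with low-pass bandwidth $8$, has a run with $V_T\ge cV_0$.*

Both proofs construct the cuts first and the graph afterwards. Write $h=(h_0,h')$, and let $e_0$ be the first coordinate vector.

**Definition 3 (Admissibility).** A sequence of nonzero forms $u_0,\dots,u_{T-1}$, applied by (1) to the nonnegative orthant, is *admissible* if:

- (a) $u_t(s_t)=0$ and $u_t(e_0)\in\{0,1\}$ for all $t$.
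- (b) For each $t$, the form $h_0$ and the forms $u_{t'}$ with $t'\le t$ and $u_{t'}(e_0)=1$ take distinct values at $s_t$.
- (c) There is a nonzero form $w$, with nonnegative coefficients and $w(e_0)=0$, such that all the $s_t$ vary continuously under small changes $u_t\mapsto u_t+\lambda_tw$.

We call a cut with $u_t(s_t)=0$ *central*.

**Lemma 1.** *Given an admissible sequence, there is a complete graph, with weights in $[1/2,3/2]$ and low-pass bandwidth $B$, on which a run of GSS starts from the orthant and makes $T$ cuts as close as desired to the given ones, without ties. On this graph the exact rule has $V_t\le2^{1-t}V_0$ for $t\le T$.*

Lemma 1 and Theorems 5 and 6 are proved in Appendices D, E and F.

## VIII. Conclusion

Balancing the extreme vectors shrinks the feasible region exponentially when they are counted with multiplicity. Counting each of them once can make the decay polynomial or stop it altogether.

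Two questions remain open. For $B=5$, we have shown that the worst-case decay of GSS is at best polynomial, but not whether it can stall. Also, our rate $\gamma$ in Theorem 1 is doubly exponentially small in a power of $B$, and we do not know the true dependence. All our bounds concern volume, the objective of [1], and do not by themselves bound the error in angle.

## Appendix A: Proof of Theorem 1

For a basis $S$ at time $t$, let $v_S$ be the corresponding vertex of $P_t$. On the $B$-dimensional space of linear forms, define the norm
$$\phi_t(u)=\sum_S|u(v_S)|.$$
Rescaling the EVs to vertices in Definition 2 gives
$$\sum_Su_t^-(v_S)\ge\eta'\phi_t(u_t),\qquad\eta'=\eta\kappa.\tag{5}$$
Only (5) will be used. It also holds, with $\eta'=1/2$, for a cut through the vertex centroid of a simple polytope. Write $K(\phi)$ for the unit ball of a norm $\phi$ and $|K(\phi)|$ for its volume. We show that $|K(\phi_t)|$ grows exponentially.

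*Step 1: a monotone norm.* The initial hyperplanes are *born* at time $0$, and $\{u_t=0\}$ is born at time $t+1$. For $b\le t$, consider the sets $I$ of facet hyperplanes of $C_t$ that were born by time $b$, have independent normals, and give a nonempty face $F_I=P_t\cap\bigcap I$. Include $I=\emptyset$. Put
$$\chi_{b,t}(u)=\sum_I\max_{F_I}|u|.$$
This norm is nonincreasing in $t$. Indeed, the faces shrink, and a hyperplane born by time $b$ that defines a facet of $C_{t+1}$ also defines one of $C_t$. Moreover,
$$2^{-d}\chi_{b,t}\le\phi_t\le(t-b+1)^d\chi_{b,t}.\tag{6}$$
For the first inequality, the maximum on $F_I$ is attained at a vertex, and $I$ extends to a basis at that vertex. Each basis has $2^d$ subsets. For the second, split each basis $S$ into the part $I$ born by time $b$ and the rest. Then $v_S\in F_I$, and the rest has at most $(t-b+1)^d$ possibilities.

*Step 2: choosing a time scale.* Let $R=4dB$ and $\ell_0=1$. For $j=1,\dots,R$, put
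$$\varepsilon_j=\eta'2^{-B}(\ell_{j-1}+1)^{-d},\qquad q_j=\lceil2(3/\varepsilon_j)^B\rceil,$$
and choose an integer $\ell_j>\ell_{j-1}$ with
$$1+dB\log_2(2\ell_j+2)\le\frac{\ell_j}{4q_j}.\tag{7}$$

At time $t$, choose $w_1,\dots,w_B\in K(\phi_t)$ with the largest absolute determinant. By Cramer's rule, the coordinates of any $u$ with respect to these forms are at most $\phi_t(u)$ in absolute value. So the weights $\sigma_t(S)=\sum_i|w_i(v_S)|$ satisfy
$$\sum_S\sigma_t(S)\le B,\qquad|u(v_S)|\le\sigma_t(S)\phi_t(u).\tag{8}$$

The *age* of a hyperplane is $t$ minus its birth time. Call a basis *$j$-exceptional* if one of its members has age in $[\ell_{j-1},\ell_j)$. Call the time $t$ *$j$-good* if these bases have total weight at most $1/2$.

Each basis is exceptional for at most $d$ indices $j$. By (8), each time fails to be good for at most $2dB=R/2$ indices. Hence there is a $j$ for which at least $T/2$ of the times $0,\dots,T-1$ are good. Fix this $j$.

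*Step 3: progress within a window.* Consider an interval $[b,c]\subseteq[0,T]$ with $c-b\le\ell_j$, and a good time $t\in[b,c)$. By (8), the nonexceptional bases contribute at least half of $\phi_t(u)$, for every $u$. In such a basis, a member born after $b$ has age less than $\ell_j$, and hence less than $\ell_{j-1}$. The counting argument for (6) now gives
$$\phi_t\le2(\ell_{j-1}+1)^d\chi_{b,t}.\tag{9}$$

Scale each cut in the window so that $\chi_{b,t}(u_t)=1$. If $b\le t'<t$, then $u_{t'}\ge0$ on $P_t$. By (5) and (6),
$$\phi_t(u_t-u_{t'})\ge\sum_Su_t^-(v_S)\ge\eta'2^{-d}.$$
For good $t$, (9) therefore yields $\chi_{b,t}(u_t-u_{t'})\ge\varepsilon_j$.

Write $K_t=K(\chi_{b,t})$. These bodies increase with $t$. Take $q=q_j$ good times $t_1<\dots<t_q$ in the window. The sets $u_{t_i}+(\varepsilon_j/2)K_{t_1}$ have disjoint interiors and lie in $(3/2)K_{t_q}$. Thus
$$|K_{t_q}|\ge q(\varepsilon_j/3)^B|K_{t_1}|\ge2|K_{t_1}|.$$
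If $[b,c)$ contains $g$ good times, the volume of $K_t$ doubles at least $\lfloor g/q\rfloor$ times. Applying (6) at both ends, and then (7), gives
$$\log_2\frac{|K(\phi_c)|}{|K(\phi_b)|}\ge\frac gq-1-dB\log_2(2\ell_j+2)\ge\frac gq-\frac{\ell_j}{4q}.$$

*Step 4: summation.* Divide $[0,T]$ into at most $T/\ell_j+1$ windows. Then
$$\log_2\frac{|K(\phi_T)|}{|K(\phi_0)|}\ge\frac{T-\ell_j}{4q_j}\ge\frac T{4q_R}-\ell_R.\tag{10}$$

For a $d$-simplex $\Sigma$ in the section, the unit ball of $u\mapsto\sum_{v\text{ vertex of }\Sigma}|u(v)|$ has volume $c_B/\operatorname{vol}(\Sigma)$, where $c_B$ depends only on $B$. For $\Sigma=P_0$ this norm is $\phi_0$.

Now let $\Sigma$ be a largest simplex spanned by vertices of $P_T$. Its norm is at most $\phi_T$. By maximality, all barycentric coordinates of points of $P_T$ are at most $1$, so $\operatorname{vol}(P_T)\le d^d\operatorname{vol}(\Sigma)$. Hence
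$$\frac{\operatorname{vol}(P_T)}{\operatorname{vol}(P_0)}\le d^d\frac{|K(\phi_0)|}{|K(\phi_T)|}.$$
The theorem follows from (10) and (2). ∎

## Appendix B: Proofs of Theorems 2 and 3

*Theorem 2.* Let $\tau$ be the first time at which GSS stops or chooses a sample with
$$|u_a(s_\tau)|>\tfrac12\sum_z|u_a(z)|.$$
Every earlier cut has $\sum_zu_t^-(z)\ge\frac14\sum_z|u_t(z)|$, whichever answer is given. It is therefore $1/(4\mu)$-balanced, and Theorem 1 gives $V_t\lesssim e^{-\gamma t}V_0$ for $t\le\tau$. Since $V_t$ is nonincreasing, it remains to bound $V_\tau$.

Suppose GSS does not stop at $\tau$. For any unit form $u$, (2) places the part of $C_\tau$ in the unit ball inside a slab of half-width $\kappa^{-1}\max_z|u(z)|$. So $\max_z|u(z)|\gtrsim V_\tau$.

It follows that the chosen sample has score $\gtrsim V_\tau$, and by minimality so does every unsampled one. The same holds for observed samples, whose forms do not change sign on $C_\tau$. Thus a ball of radius $\gtrsim V_\tau$ around $s_\tau$ lies in one cell. Since $\|s_\tau\|\le(\tau+B)^d$, the volume of the cone over this ball shows that
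$$V_\tau^d\lesssim(\tau+B)^{d^2}V_*.\tag{11}$$
This also holds if GSS stops, since then $V_\tau\le V_*$. The derivation of (11) does not use $\mu$. Multiplying it by $V_\tau\lesssim e^{-\gamma\tau}$ gives $V_\tau^B\lesssim V_*$. ∎

*Theorem 3.* Observed samples have $\beta_t=1$. Let $\tau$ be the first time at which every sample has $\beta_\tau>1/2$. Earlier cuts are $1/4$-balanced, so $V_t\lesssim e^{-\gamma t}V_0$ for $t\le\tau$.

Put $s=\sum_zm_\tau(z)z$. By (2), every sample has $|u_a(s)|>\frac\kappa2\max_{P_\tau}|u_a|$. Hence $s+\frac\kappa2P_\tau$ lies in one cell. Its central projection to the section is a copy of $P_\tau$ scaled by
$$\frac{\kappa/2}{\langle\mathbf n,s\rangle+\kappa/2}\gtrsim(\tau+B)^{-d}.$$
Therefore $V_\tau\lesssim(\tau+B)^{d^2}V_*$. If $V_\tau\le V_*$, we are done. Otherwise $V_*\lesssim e^{-\gamma\tau}$, so $\tau+B\lesssim\log(2/V_*)$. ∎

## Appendix C: Proof of Theorem 4

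In this appendix, vertices and edges are those of the three-dimensional polytopes $P_t$. Define $\tau$ as in the proof of Theorem 2. For $t<\tau$, (2) gives
$$\sum_{v\text{ vertex of }P_t}u_t^-(v)\ge\frac\kappa4\max_{P_t}|u_t|.\tag{12}$$
We claim that, for some $\varepsilon=\varepsilon(\kappa)\in(0,1/2)$,
$$\operatorname{vol}(P_{2T})\le\big(1-(\varepsilon/6)^3\big)\operatorname{vol}(P_T)\qquad(2\le2T\le\tau).\tag{13}$$

By John's theorem [13], there are affine coordinates in which $P_T$ contains the unit ball and lies in the concentric ball of radius $3$. Scale the affine functions $u_t$, for $T\le t<2T$, to have unit gradients.

If $u_t(p)<-\varepsilon$ for some such $t$ and some $p\in P_T$, then $p+(\varepsilon/6)(P_T-p)$ misses $P_{2T}$, and (13) follows. Suppose instead that all these functions are at least $-\varepsilon$ on $P_T$. Then $u_t(0)\ge1/2$, so the origin is never removed, and the left side of (12) is at least $\kappa/8$. We derive a contradiction.

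*Step 1: from vertices to edges.* Take a level $u_t=-\lambda<0$ that contains no vertex. Let $n_\lambda$ vertices and $f_\lambda$ facets lie wholly below it, and let $e_\lambda$ edges cross it. If the part below is nonempty, it has $n_\lambda+e_\lambda$ vertices and $f_\lambda+e_\lambda+1$ facets. By Euler's formula, a three-dimensional polytope with $f$ facets has at most $2f-4$ vertices. Hence $n_\lambda\le e_\lambda+2f_\lambda$. Integrating over $0<\lambda<\varepsilon$ gives
$$\frac\kappa8\le\int_{E_t}|u_t'|+2\varepsilon k_t.\tag{14}$$
Here $E_t$ is the part of the edges of $P_t$ where $u_t<0$, and the derivative is with respect to arc length. The number $k_t$ counts the facets that are removed entirely, so $\sum_tk_t\le2T+4$.

*Step 2: charging to polygons.* Consider the boundaries of the facets of $P_T$, together with the boundary of each later facet at its birth, up to time $2T$. These are at most $2T+4$ convex polygonal curves in $P_T$, each of length at most $6\pi$. Every edge of $P_t$ lies on the curve of the younger of its two facets. So these curves cover the sets $E_t$, which are pairwise disjoint.

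Fix one curve $\Gamma$ and parametrize it periodically by arc length. Put $\theta=\varepsilon^{1/3}$ and $\rho=2\varepsilon/\theta$. Let $\Theta(p)$ be the total turning within parameter distance $\rho$ of $p$. Then $\int_\Gamma\Theta=4\pi\rho$.

If $p\in\Gamma\cap E_t$ and $|u_t'(p)|>\theta$, then $\Theta(p)>\theta/2$. Otherwise, walking downhill from $p$ for a distance $\rho$ would reach a point with $u_t<-\varepsilon$. The set of such points, over all $t$, therefore has length at most $8\pi\rho/\theta$. Since $|u_t'|\le1$,
$$\sum_t\int_{\Gamma\cap E_t}|u_t'|\le6\pi\theta+\frac{8\pi\rho}\theta=22\pi\varepsilon^{1/3}.$$

Summing (14) gives $T\kappa/8\le6T(22\pi\varepsilon^{1/3}+2\varepsilon)$, which is false for small $\varepsilon$. This proves (13).

Iterating (13) gives $V_t\lesssim(t+1)^{-\gamma_0}V_0$ for $t\le\tau$, with $\gamma_0>0$ depending only on $\kappa$. Together with (11), this yields $V_\tau^{3+9/\gamma_0}\lesssim V_*$. ∎

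## Appendix D: Proof of Lemma 1

*Step 1: graphs from point sets.* Suppose $q_1,\dots,q_N\in\mathbb R^d$ are distinct and satisfy
$$\sum_vq_v=0,\qquad\sum_vq_vq_v^\top=NI.\tag{15}$$
The matrix $U_B$ with rows $N^{-1/2}(1,q_v^\top)$ has orthonormal columns. Let $\Pi$ be the orthogonal projector onto the span of its last $d$ columns. Then
$$L=NI-\mathbf 1\mathbf 1^\top-\tfrac12\Pi$$
has zero row sums and off-diagonal entries in $[-3/2,-1/2]$. Its eigenvalues are $0$, then $N-1/2$ with multiplicity $d$, then $N$. So $U_B$ spans the low-pass band of a weighted complete graph. GSS does not depend on the choice of orthonormal basis within the band.

Up to scaling, a vertex has the form $h_0+\langle q,h'\rangle$ and an edge has the form $\langle q-\tilde q,h'\rangle$.

*Step 2: choosing the points.* We use five groups.

1. The point $0$, and the point $q$ for each cut $u_t=h_0+\langle q,h'\rangle$.
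2. A pair $p,\ p+q$, with $p$ generic, for each cut $u_t=\langle q,h'\rangle$.
3. Finitely many generic points whose directions come within angle $\nu=2^{-T-B-1}$ of every direction.
4. The points $\pm R_je_j$ for $j=1,\dots,d$, with generic $R_j\in[10R,11R]$. Here $R\ge2\sqrt d$ exceeds the norms of all earlier points.
5. Points of norm less than $R$ that enforce (15).

To construct the last group, let the first four have $N_0$ points, with sum $g$ and with $M=\sum qq^\top$. Add the $n$ rows of
$$-\tfrac1n\mathbf 1g^\top+ZS,\qquad S=\big((N_0+n)I-M-gg^\top/n\big)^{1/2},\tag{16}$$
where $Z$ has $d$ orthonormal columns orthogonal to $\mathbf 1$. Then (15) holds. Take $n$ to be a large power of two, and form $Z$ from nonconstant columns of the normalized Sylvester–Hadamard matrix. The new points have norm at most $\sqrt d+o(1)<R$. Finally, replace $Z$ by $OZ$, where $O$ is a generic rotation near the identity that fixes $\mathbf 1$.

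Each $s_t=(s_{t,0},s_t')$ is interior to the orthant, so its coordinates are positive. As $O$ varies, $OZSs_t'$ ranges over an open part of a sphere in $\mathbf 1^\perp$. For generic $O$, its entries are distinct and avoid any prescribed finite set. Consequently, all points are distinct, and every sample that involves a point of groups 2–5 is nonzero at every $s_t$, except possibly the edges representing the given cuts.

*Step 3: initialization.* Omit the common factor $N^{-1/2}$. The edges from $R_je_j$ to $-R_je_j$ have row norm at least $20R$, and all other rows have norm less than $16R$. GSS takes these $d$ edges first.

A further edge leaves the line $\mathbb Re_0$ in the cone, so it is not selected. For a vertex $q$, the EVs are $\pm e_0$, with the sign given by the answer, and fixed nonzero multiples of the vectors $e_j-q_je_0$. Their smallest inner product, over both answers, is $0$ if $q=0$ and negative otherwise. So GSS takes $q=0$, and suitable answers give the nonnegative orthant.

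*Step 4: removing ties.* At time $t'$, the intended sample has score zero. By (b) and Step 2, any other sample with score zero is either a later cut $u_t$, or an edge joining the vertex of a later cut to another point of group 1.

Process $t=T-1,\dots,1$ in this order. Replace $u_t$ by $u_t+\lambda_tw$ by moving one point, and update (16) continuously. At times $t'<t$, the vector $s_{t'}$ is unchanged and the intended score is still zero. Since $w(s_{t'})>0$, a small $\lambda_t\ne0$ removes all ties at those times that involve $u_t$. By (c), it can be taken small enough to preserve all strict score inequalities already obtained. At the end, each intended sample is the unique minimizer at its time.

*Step 5: the exact rule.* Rotating a unit vector $q$ to $-q$ shows that some hyperplane $\langle q,h'\rangle=0$ bisects the current cone. Hence an edge from $0$ to group 3 leaves at most $V_t/2+\nu$ on either side. If that edge has already been observed, then $V_t\le V_t/2+\nu$. In both cases the exact rule has $V_{t+1}\le V_t/2+\nu$. Since $V_0=2^{-B}$,
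$$V_t\le2^{-t}V_0+2\nu\le2^{1-t}V_0\qquad(t\le T).\qquad∎$$

## Appendix E: Proof of Theorem 5

Let $r=2$ if $B<6$, and $r=3$ otherwise. Name $2r$ of the coordinates $x_1,y_1,\dots,x_r,y_r$, with $y_1=h_0$. The cuts will not involve the remaining coordinates.

Put $w=\sum_ix_i$ and $f_{i,0}=y_i$, and let $0<\varepsilon<1/(rT)$. In round $k=1,\dots,T$, make the cuts $f_{i,k}\ge0$ for $i=1,\dots,r$ in turn, where
$$f_{i,k}=f_{i,k-1}-\delta_{i,k}(x_i-k\varepsilon w),\qquad\delta_{i,k}=\frac{f_{i,k-1}(s)}{(x_i-k\varepsilon w)(s)},\tag{17}$$
and $s$ is the current sum of the EVs. Each cut is central.

*Step 1: the EVs.* Suppose $k_i$ cuts with index $i$ have been made, all with $\delta_{i,l}>0$. Together with $y_i\ge0$, they state that
$$y_i\ge g_i(x):=\sum_{l\le k_i}\delta_{i,l}\max(x_i-l\varepsilon w,0).$$
The EVs with $x=0$ are coordinate vectors. Any other EV, scaled to have $w=1$, has $y=g(x)$ and zero remaining coordinates. Such a point is extreme exactly when $x$ is not interior to a segment of the simplex $\{x\ge0,\ w=1\}$ on which all the $g_i$ are affine.

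This happens exactly when $r-1$ of the coordinates $x_i$ lie in their respective grids $\{0,\varepsilon,\dots,k_i\varepsilon\}$. Indeed, a grid coordinate must be constant along such a segment, while two coordinates off their grids can be varied in opposite directions. Not all $r$ coordinates can be on their grids, because $rT\varepsilon<1$.

These EVs thus form $r$ clusters. Cluster $i$ has $x_i=1-O(\varepsilon)$ and contains
$$W_i=\prod_{j\ne i}(k_j+1)$$
vectors. During round $k$ we have $W_i\ge k^{r-1}$.

*Step 2: the slopes.* Fix $T$ and let $\varepsilon\to0$. We show by induction that each $\delta_{i,k}$ has a positive finite limit. Let $\alpha_i$ be the current limit of $\sum_{l\le k_i}\delta_{i,l}$. The vectors of cluster $j$ tend to
$$\frac{e_{x_j}+\alpha_je_{y_j}}{\sqrt{1+\alpha_j^2}}.$$
The form $f_{i,k-1}$ tends to $y_i-\alpha_ix_i$, which vanishes on all these limits. So the numerator in (17) tends to $1$, the contribution of $e_{y_i}$. The denominator tends to $W_i/\sqrt{1+\alpha_i^2}$. Therefore
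$$0<\lim\delta_{i,k}=\frac{\sqrt{1+\alpha_i^2}}{W_i}\le\frac{1+\alpha_i}{k^{r-1}}.$$
After all the rounds,
$$1+\alpha_i\le\Lambda:=\prod_{k=1}^T(1+k^{1-r}).$$

*Step 3: the volume.* For small $\varepsilon$, the final cone contains the part of the orthant where $y_i\ge(\Lambda-\frac12)x_i$ for all $i$. Its volume is the probability that it contains a standard Gaussian vector. By independence of the coordinate pairs, this exceeds
$$\Big(\frac2\pi\arctan\frac1\Lambda\Big)^rV_0.$$
For $r=2$ we have $\Lambda=T+1$, and the factor is at least $(2T+2)^{-2}$. For $r=3$ we have $\Lambda<\sinh(\pi)/\pi<4$, and the factor exceeds $1/300$.

*Step 4: admissibility.* Condition (a) holds by construction. Condition (b) holds because each difference $f_{1,k-1}-f_{1,k}$ is positive at every $s_t$ when $\varepsilon$ is small. Adding small multiples of $w$ to the cuts only moves the breakpoints and values of the $g_i$ slightly, which gives (c).

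Apply Lemma 1 to the first $T$ cuts. The strict volume bounds survive a small enough perturbation. ∎

## Appendix F: Proof of Theorem 6

Use the coordinates $h_0,h_1$ and $p_i=(x_i,y_i)$ for $i=1,2,3$. Put
$$w=h_1+10^{-3}\sum_i(x_i+y_i).$$
We describe the cuts in the section $w=1$, with coordinates $(h_0,p)$. Here vertices are those of this section. The EVs are always $e_0$ and the normalized vertices.

*Step 1: preparation.* Make three central cuts $x_i+y_i\le a_i$. Before each of them there are at most $\binom{10}7=120$ EVs. One is the coordinate vector of $h_1$, so $w(s)\ge1$. Hence $0<a_i\le120\sqrt2$, and the constraint $\sum_i(x_i+y_i)\le10^3$ becomes strictly redundant. The section is now a half-line times a product of three triangles.

*Step 2: the phases.* For $k=1,\dots,T$ and $i=1,2,3$ in turn, perform a phase. At its start the section has the form
$$\{p\in Q_1\times Q_2\times Q_3,\ h_0\ge G(p)\},$$
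with $G$ affine. Each polygon $Q_j$ has two vertices $b_j$ and $c_j=(0,a_j)$ on the line $x+y=a_j$. Its other vertices, at least $k$ in number, are $O(\varepsilon)$-close to the origin. Those of $Q_i$ have $x+y\le(k-1)\varepsilon$.

Let $\xi$ be the affine function of $p_i$ that is $0$ at $b_i$ and $1$ at both $c_i$ and the origin. Put $n_k=\lceil k^{3/2}\rceil$. The phase first makes the cuts
$$h_0\ge G+\sum_{l\le j}\delta_l(\xi-l\varepsilon),\qquad j=1,\dots,n_k,\tag{18}$$
with each $\delta_j$ chosen to make its cut central. After $j$ of them, the vertices lie over a product set. Its $i$-th factor consists of the vertices of $Q_i$ and the $2j$ endpoints of the chords $\xi=l\varepsilon$, which are near $b_i$. The other factors are the vertex sets of the other polygons.

The phase ends with a central cut by a line in the plane of $p_i$. Let $o$ be the point with $x+y=k\varepsilon$ on the side of $Q_i$ that runs from $b_i$ toward the origin. Take the line through $o$ and $p_i(s)/w(s)$, and keep the side containing $c_i$.

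*Step 3: estimates.* As in Appendix E, fix $T$ and pass inductively to the limit $\varepsilon\to0$. Let $H$ be the largest value of $h_0$ at a vertex. The vertices have norms between $1/2$ and $K(1+H)$, where $K$ is an absolute constant.

In (18), $\delta_j$ is the value at $s$ of the previous constraint on $h_0$, divided by the value at $s$ of $\xi-j\varepsilon$, both homogenized with $w$. The numerator tends to $1$, the contribution of $e_0$. We have $\xi\ge0$ on $Q_i$, and $\xi\to1$ at $k^3$ or more vertices. Hence
$$0<\lim\delta_j\le K(1+H)/k^3.$$
In the limit $\xi\le1$ on $Q_i$, so each of these cuts multiplies $1+H$ by at most $1+K/k^3$. Since $\sum_kn_k/k^3<\infty$, the height $H$ is bounded by an absolute constant. The norms of any two vertices therefore differ by at most an absolute factor $K'$.

At the last cut of the phase, $p_i(s)/w(s)$ tends to a positively weighted average of $0$, $b_i$ and $c_i$. There are $2n_k+1$ times as many vertices over points near $b_i$ as over $c_i$. So the weight of $c_i$ is at most $K'/n_k$ times that of $b_i$. The cut replaces $b_i$ by $o$ and a point $b_i'$ of the segment $b_ic_i$. In the limit,
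$$b_i'\ne b_i,\qquad|b_i'-c_i|\ge\frac{|b_i-c_i|}{1+K'/n_k}.$$
For small $\varepsilon$ it removes all the chords, which restores the form required for the next phase.

Since $\sum_k1/n_k<\infty$, the areas of the polygons stay above an absolute constant. As $H$ is bounded, so does the volume of the cone.

*Step 4: stability.* At every stage, each vertex lies on exactly seven of the constraints imposed so far. In the phases this follows from the product description. In the preparation, the tight constraints on each triangle are independent. If the constraint on the total sum is also tight, then some positive coordinate occurs in no other tight constraint, so independence still holds.

Now perturb the constraints slightly, keeping those that vanish at $e_0$ vanishing there. The vertices persist and move continuously, and no new EV appears away from $e_0$. Near $e_0$, the only constraints that can be tight vanish at $e_0$, so the only EV there is $e_0$ itself. Thus the $s_t$ vary continuously, which gives (c).

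Condition (a) holds by construction. For small $\varepsilon$, each function $\xi-l\varepsilon$ in (18) is positive at the current sum and at all later sums, which gives (b). Lemma 1, applied to the first $T$ cuts, now provides a graph.

Finally, perturb its edge weights. Because of the spectral gap, the low-pass space varies continuously, and it always contains the constant signal. We can therefore choose a continuously varying orthonormal basis whose first column is constant. All edge forms still vanish at $e_0$, so the stability just proved applies. The strict choices of GSS, and the lower bound on $V_T/V_0$, persist on a neighborhood of the weights. ∎
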